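# RECOVERY OF THE VARIABLE SMOOTHING PARAMETER FROM THE ERROR BOUNDS OF A SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

Running Title: INVERSION OF ERROR BOUNDS

**Abstract**

The Bayesian error bounds of a smoothing spline are given by the diagonal of its equivalent kernel. We ask whether this diagonal determines the variable smoothing parameter. For cubic splines it does, for any known design with at least two points and any measurable smoothing parameter bounded away from zero and infinity. We also prove a converse of the WKB formula for the error bounds. Let the design have a continuous positive limiting density and a discrepancy of smaller order than the bandwidth. If the rescaled diagonal converges locally uniformly to a continuous positive function, then the local harmonic means of the smoothing parameter, and the kernel at the scale of the bandwidth, must have the WKB form. If the density is also $C^1$, every positive $C^2$ width profile can be produced exactly on an interior interval in large samples. Finally, for penalties of order $m\ge2$ and uniform design on the line, the diagonal determines a nearly constant smoothing parameter if and only if $m$ is even.

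*Key words and phrases.* Equivalent kernel, Green's function, inverse problem, posterior variance, Riccati equation, variable smoothing parameter.

## 1. Introduction.

Suppose that $y_i=g(t_i)+\varepsilon_i$, where $0<t_1<\dots<t_n<1$ and the errors are independent $N(0,\sigma^2)$. The cubic smoothing spline with variable smoothing parameter $k(t)$ is the minimizer $\hat g$ of

$$\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k(t)f''(t)^2dt .$$

It has the form $\hat g(t)=n^{-1}\sum W_n(t,t_i)y_i$. In the Bayesian model of Wahba (1983) and Abramovich and Steinberg (1996), the posterior covariance of $g$ is $\sigma^2W_n/n$. The usual error bounds are therefore

$$\hat g(t)\pm z_{1-\alpha/2}\,\sigma\sqrt{W_n(t,t)/n}.$$

Abramovich and Grinshtein (1999) applied the WKB-method to the equivalent kernel $W_n$. For a smooth design density $p$, and for $k=k_0/h^4$ with a fixed smooth $k_0$ and large $h$, they obtained

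$$W_n(t,t)\sim2^{-3/2}k(t)^{-1/4}p(t)^{-3/4}\tag{1.1}$$

away from the boundaries. They pointed out that $k$ can thus be used to regulate the width of the band.

Solving (1.1) for $k$ suggests that the band contains all the information about the smoother. But (1.1) is only asymptotic, and it concerns functions $k$ that are already known to vary slowly. A function estimated from the data need not do so. The exact diagonal depends on $k$ nonlinearly and nonlocally, and an irregular $k$ might well produce the same band as a regular one. So we ask: *do the error bounds determine the smoothing parameter?*

Earlier work on equivalent kernels goes from the coefficients to the kernel. Silverman (1984, 1985) and Eggermont and LaRiccia (2006) treated constant $k$, and Wang, Du and Shen (2013) treated smooth variable $k$ for penalties of general order. In image reconstruction, Fessler and Rogers (1996) designed variable penalties that give approximately uniform resolution. The closest exact result that we know concerns the Schrödinger operator, whose potential is recovered from the diagonal of the Green's function by a classical identity (see Killip and Vişan 2019). Here the operator has order four and the unknown is its leading coefficient. We are not aware of a previous result on this problem.

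In Section 2 we show that, for a fixed design, the band of a cubic spline on $[0,T]$ determines $k$ on $[0,T]$ (Theorem 1). We then prove the main result, Theorem 2, which inverts (1.1) for regular designs without any smoothness or uniform bounds on $k$. Its proof rests on an explicit monotone quantity. Section 3 shows that a smooth band can be prescribed exactly on an interior interval. In Section 4 we turn to higher orders and find that the analogue of Theorem 2 is false for every odd order $m\geq3$.

## 2. Recovery of the smoothing parameter.

We first derive differential equations that link $k$ to the diagonal. Solving them from the boundary gives uniqueness, and a study of their solutions on the whole line gives the converse of (1.1). The auxiliary lemmas are proved in the Appendix.

### 2.1. The left and right forms.

Call $k$ *admissible* if it is measurable and bounded away from zero and infinity, and put $\mu=1/k$. Let $P$ be a finite measure on $[0,1]$, whose support has end points $t_*<t^*$. Let $W$ be the reproducing kernel of the Sobolev space $W_2^2[0,1]$ with the norm

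$$\|f\|^2=\int f^2dP+\int kf''^2,$$

and put $v(t)=W(t,t)$. If $P$ is the empirical distribution $F_n$ of the design, then $W=W_n$.

Restrict both integrals to $[0,t]$ and minimize over all $f$ with $f(t)=f_0$, $f'(t)=f_1$. Do the same on $(t,1]$. The two minima are quadratic forms

$$A_0f_0^2-2A_1f_0f_1+A_2f_1^2,\qquad B_0f_0^2+2B_1f_0f_1+B_2f_1^2 .$$

Denote their matrices by $A(t)$ and $B(t)$, and let $Q=(A+B)^{-1}$, with indices $0,1$. Since $v(t)=\sup f(t)^2/\|f\|^2$, we have $v=Q_{00}$. Put $w=Q_{11}$. This is the two-filter representation of Fraser and Potter (1969); for the state space approach to splines see Wecker and Ansley (1983).

**Lemma 1** *The left form satisfies*

$$dA_0=dP-\mu A_1^2dt,\qquad A_1'=A_0-\mu A_1A_2,\qquad A_2'=2A_1-\mu A_2^2,\tag{2.1}$$

*and $B_0,B_1,B_2$ satisfy the same equations with the signs of the right-hand sides reversed. The functions $A_1,A_2$ vanish for $t\le t_*$ and are positive for $t>t_*$. The functions $B_1,B_2$ vanish for $t\ge t^*$ and are positive for $t<t^*$. The matrix $Q$ is Lipschitz, $v'=2Q_{01}$, and almost everywhere*

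$$v''/2=w-\gamma\mu,\qquad w'=-(1-2\eta)\mu,\tag{2.2}$$

*where $\gamma=A_1v-A_2v'/2$ and $\eta=A_2w-A_1v'/2$. Moreover, $\gamma>0$ on $(t_*,t^*)$ and $\gamma=0$ elsewhere, while $\eta=1$ for $t\ge t^*$.*

On $(t_*,t^*)$ it is convenient to complete the squares and write the two forms as

$$af_0^2+(f_1-\varphi f_0)^2/c_-,\qquad bf_0^2+(f_1+\psi f_0)^2/c_+ .$$

Here $a,b\ge0$, while $\varphi=A_1/A_2$, $\psi=B_1/B_2$, $c_-=1/A_2$ and $c_+=1/B_2$ are positive. The equations for $A$ and $B$ become

$$\begin{aligned}
da&=dP-2\varphi a\,dt,&\varphi'&=ac_--\varphi^2,&c_-'&=\mu-2\varphi c_-,\\
db&=-dP+2\psi b\,dt,&\psi'&=\psi^2-bc_+,&c_+'&=2\psi c_+-\mu .
\end{aligned}\tag{2.3}$$

Put $\Theta=\varphi+\psi$, $K=c_-+c_+$ and $\omega=v'/(2v)$. Minimizing the sum of the forms over $f_1$ gives $1/v$, and the minimizing slope for $f_0=1$ is $Q_{01}/Q_{00}=\omega$. Hence

$$\frac1v=a+b+\frac{\Theta^2}K,\qquad c_-=\frac{K(\varphi-\omega)}\Theta,\qquad c_+=\frac{K(\psi+\omega)}\Theta .\tag{2.4}$$

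Adding the two equations that contain $\mu$, we get

$$K'=2(\psi-\varphi+\omega)K.\tag{2.5}$$

Thus, once $v$ is given, the equations for $a,b,\varphi,\psi$ form a closed system in which $\mu$ does not appear. In control theory a system obtained in this way is called the zero dynamics (Isidori 1995).

### 2.2. Uniqueness for a fixed design.

**Theorem 1** *Let $P$ have at least two support points, let $k_1,k_2$ be admissible, and let $0<T\le1$. If the corresponding diagonals coincide on $[0,T]$, then $k_1=k_2$ almost everywhere on $[0,T]$.*

*Proof.* By Lemma 1, $\mu=-v'''/2$ on $[0,t_*]$ and $\mu=v'''/2$ on $[t^*,1]$. So we may assume $T>t_*$ and consider only $(t_*,t^*)$.

Write $\Delta$ for the difference between the quantities belonging to $k_1$ and $k_2$. The matrix $A(t_*)$ does not depend on $k$. Since $\gamma(t_*)=0$ and $\mu$ is bounded, $w(t_*)$ is the essential right limit of $v''/2$. Therefore $\Delta A(t_*)=0$ and $\Delta w(t_*)=0$.

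The difficulty is that the equation for $\mu$ is singular at $t_*$. Put $M(t)=\int_{t_*}^t\Delta\mu$, and let $|\cdot|_\epsilon$ be the supremum norm on $[t_*,t_*+\epsilon]$. Below, $C$ does not depend on $\epsilon$. If $\chi$ is Lipschitz and $\chi(t_*)=0$, integration by parts gives

$$\Big|\int_{t_*}^t\chi\,\Delta\mu\Big|\le C\epsilon|M|_\epsilon,\qquad t_*\le t\le t_*+\epsilon .$$

This applies to $A_1^2$, $A_1A_2$, $A_2^2$ and $\eta$. Subtracting the two copies of (2.1), and of the second equation in (2.2), we obtain

$$|\Delta A|_\epsilon\le C\epsilon(|M|_\epsilon+|\Delta A|_\epsilon),\qquad
|\Delta w+M|_\epsilon\le C\epsilon(|M|_\epsilon+|\Delta A|_\epsilon+|\Delta w|_\epsilon).$$

For small $\epsilon$ both left-hand sides are therefore at most $C\epsilon|M|_\epsilon$. The first equation in (2.2) now yields

$$\gamma_1M'=\Delta w-\mu_2\Delta\gamma=-M+R,\qquad|R|\le C\epsilon|M|_\epsilon .$$

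As $\gamma_1>0$, the function $|M|$ decreases wherever it exceeds $C\epsilon|M|_\epsilon$. Since $M(t_*)=0$, it follows that $|M|_\epsilon\le C\epsilon|M|_\epsilon$. Hence $M$, $\Delta A$ and $\Delta w$ vanish near $t_*$.

To the right of $t_*$ substitute $\mu=(w-v''/2)/\gamma$ into the equations for $A$ and $w$. This gives a system for $(A_0-P[0,t],A_1,A_2,w)$ with bounded measurable coefficients, which is locally Lipschitz in the unknowns as long as $\gamma>0$. By uniqueness for the initial value problem, the two solutions agree up to $\min(T,t^*)$. So do $\mu_1$ and $\mu_2$. $\square$

**Remark 1.** The proof gives a system of equations for reconstructing $k$, but it uses the band down to the boundary and involves derivatives of $v$. It says nothing about a band that is known approximately, or only in the interior. That case needs a different argument.

### 2.3. Bands of constant width.

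For $P=dx$ and $\mu=4$ on the line, the Green's function is

$$H(x,x')=2^{-1/2}e^{-|x-x'|}\sin(|x-x'|+\pi/4),$$

so that $v=1/2$. Conversely, if $P=dx$ and $v=1/2$, then (2.3)–(2.5) reduce to

$$\begin{gathered}
a'=1-2\varphi a,\qquad b'=2\psi b-1,\qquad K'=2(\psi-\varphi)K,\\
\varphi'=aK\varphi/\Theta-\varphi^2,\qquad\psi'=\psi^2-bK\psi/\Theta,\qquad a+b+\Theta^2/K=2 .
\end{gathered}\tag{2.6}$$

Constant $\mu$ corresponds to the equilibrium $a=b=1/2$, $\varphi=\psi=1$, $K=4$. Introduce

$$X=2\sqrt{\frac{\varphi\psi}K},\quad Z=\frac{\Theta}{\sqrt{K\varphi\psi}},\quad G=\frac{\psi-\varphi}{\sqrt{K\varphi\psi}},\quad E=\frac12\Big\{a-b-\frac{\psi^2-\varphi^2}K\Big\}.$$

In these variables, as verified in the Appendix, (2.6) takes the form

$$X'=\frac{2E}Z,\qquad Z'=-\frac{2G}{XZ},\qquad G'=2\Big(X-\frac1X\Big),\qquad E'=1-\frac XZ .\tag{2.7}$$

We must allow solutions with singularities, since a sequence of functions $1/k$ may put unbounded mass near a point and create a free knot there.

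**Proposition 1** *Let $\Sigma\subset\mathbb R$ be locally finite. Consider a solution of (2.6) on $\mathbb R\setminus\Sigma$ with $a,b\ge0$, $K>0$ and $\varphi,\psi\ge1/20$. Suppose that $K\to\infty$ at the points of $\Sigma$, and that $E(x)-x$ is non-increasing on $\mathbb R\setminus\Sigma$. Then $\Sigma$ is empty and the solution is the equilibrium.*

*Proof.* Define

$$\Lambda=G\log X+(Z-1)E .$$

When $\Lambda$ is differentiated by means of (2.7), the two terms containing $GE$ cancel, and

$$\Lambda'=2(X-X^{-1})\log X-(1-\sqrt X)^2+\big(\sqrt Z-\sqrt{X/Z}\big)^2 .$$

We have $(X-X^{-1})\log X\ge(1-\sqrt X)^2$. Indeed, the left-hand side is at least $(1-X)^2$ for $X\le1$, and at least $(X-1)^2/X$ for $X\ge1$. Consequently

$$\Lambda'\ge(X-X^{-1})\log X+\big(\sqrt Z-\sqrt{X/Z}\big)^2\ge0 .\tag{2.8}$$

The last equation in (2.6) and the bounds on $a,b,\varphi,\psi$ give

$$|E|\le1,\qquad|G|\le Z,\qquad Z/20\le X\le\sqrt2,\qquad Z^2\le40\sqrt{2/K}.$$

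Hence $\Lambda$ is bounded. At a point of $\Sigma$ we have $Z\to0$, and therefore $\Lambda+E\to0$. Since $E$ can only jump downwards, $\Lambda$ can only jump upwards. Thus $\Lambda$ is bounded and non-decreasing on the whole of $\mathbb R\setminus\Sigma$.

It follows that $\Lambda'$ is integrable, so $\Lambda'\to0$ along some sequences tending to $+\infty$ and to $-\infty$. By (2.8), along these sequences $X\to1$ and $Z\to1$, whence $\Lambda\to0$. By monotonicity $\Lambda\equiv0$, and (2.8) gives $X\equiv Z\equiv1$. So $\Sigma$ is empty, and $G=E=0$ by (2.7). These values correspond to the equilibrium. $\square$

### 2.4. The main theorem: proof and discussion.

We make two assumptions.

(i) The distribution function $F$ has a continuous, strictly positive density $p$ on $[0,1]$. With $\alpha(n)=\sup|F_n-F|$, we have $h=h(n)\to\infty$ and $h\alpha(n)\to0$.

(ii) Each smoothing parameter $k_n$ is admissible. Its bounds may depend on $n$ in any way.

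**Theorem 2** *Assume* (i) *and* (ii). *Let $V$ be continuous and positive on an open interval $J\subset(0,1)$, and put $\kappa=2pV$. The following statements are equivalent, where each limit is uniform for $t$ in compact subsets of $J$.*

(a) $W_n(t,t)/h\to V(t)$.

(b) *For every $\ell>0$,*
$$\frac h\ell\int_t^{t+\ell/h}\frac{ds}{h^4k_n(s)}\to64\,p(t)^3V(t)^4 .$$

(c) *Uniformly for bounded $x$ and $x'$,*
$$\frac1hW_n\Big(t+\frac xh,t+\frac{x'}h\Big)\to\sqrt2\,V(t)\,e^{-\kappa(t)|x-x'|}\sin\{\kappa(t)|x-x'|+\pi/4\}.$$

*Proof.* Fix a sequence $s_n\to s\in J$. Change the variable to $x=h\kappa(s)(t-s_n)$, and multiply the squared norm by $2hV(s)$. We obtain a problem of the same type on intervals that exhaust the line. Its design measure $P_n$ is the image of $2hV(s)F_n$, its kernel is $W_n/\{2hV(s)\}$, and its reciprocal smoothing parameter is

$$\mu_n=\frac{p(s)}{h^4\kappa(s)^4k_n}.$$

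We say that measures converge if their masses on every bounded interval do. By (i), $P_n\to dx$. Since the limit is continuous, the distribution functions converge locally uniformly.

Statements (a), (b) and (c) say respectively that, for every such sequence $s_n$, the rescaled diagonal $v_n$ tends to $1/2$ locally uniformly, $\mu_ndx\to4dx$, and the rescaled kernel tends to $H$ locally uniformly. Clearly (c) implies (a).

The implication from (b) to (c) is a routine case of one-dimensional homogenization (cf. Bensoussan, Lions and Papanicolaou 1978). We state it for general order, for use in Section 4.

**Lemma 2** *Let $m\ge2$, and consider the norms $\int f^2dP_n+\int(f^{(m)})^2/\mu_n$ on bounded intervals that exhaust the line. Suppose that $P_n\to dx$ and $\mu_ndx\to\mu\,dx$, where $\mu$ is bounded away from zero and infinity. Then the reproducing kernels converge locally uniformly to the Green's function of $(-1)^mD^m\mu^{-1}D^m+I$ in $L_2(\mathbb R)$.*

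It remains to deduce (b) from (a). The next lemma provides compactness using only the information on the diagonal.

**Lemma 3** *Suppose that $P_n\to dx$ and that $v_n\to1/2$ locally uniformly. Then every subsequence has a further subsequence along which, outside a locally finite set $\Sigma$, the functions $(a_n,b_n,\varphi_n,\psi_n,K_n)$ converge locally uniformly to a solution of (2.6) satisfying the hypotheses of Proposition 1. Along it, $c_{-,n}\to K\varphi/\Theta$ pointwise and locally boundedly outside $\Sigma$.*

By Proposition 1 every such limit is the equilibrium, with $\Sigma$ empty. Hence the whole sequence satisfies

$$(a_n,\varphi_n,c_{-,n})\to(1/2,1,2),\qquad(b_n,\psi_n,c_{+,n})\to(1/2,1,2),\tag{2.9}$$

pointwise and locally boundedly. Integrating the equation for $c_-$ in (2.3), we find

$$\int_{x_1}^{x_2}\mu_n=c_{-,n}(x_2)-c_{-,n}(x_1)+2\int_{x_1}^{x_2}\varphi_nc_{-,n}\to4(x_2-x_1).$$

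This is (b). $\square$

**Remark 2.** The harmonic means in (b) cannot be replaced by the values of $k_n$. By the theorem itself, oscillations much faster than the bandwidth are asymptotically invisible as long as they preserve these means. The theorem excludes every other way of imitating a regular band, including periodic oscillations at the scale of the bandwidth and free knots.

**Remark 3.** Statement (c) shows that a band of regular width determines the local posterior correlations. Nothing is required of $k_n$ or of the band outside $J$. The result is deterministic, so it also applies to each realization of a smoothing parameter estimated from the data.

## 3. Prescribed error bounds.

Not every band can occur on the whole interval. At $t=0$ we have $v'=-2vB_1/B_2<0$, so that no admissible $k$ gives a band of constant width on $[0,1]$. In the interior, however, a smooth band can be attained exactly.

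**Theorem 3** *Assume* (i) *with $p\in C^1[0,1]$. Let $V\in C^2[0,1]$ be positive, and let $0<\tau_1<\tau_2<1$. For all sufficiently large $n$ there is an admissible, piecewise continuous $k_n$ such that*

$$W_n(t,t)=hV(t)\qquad\text{for every }t\in[\tau_1,\tau_2].$$

*The function $64h^4p^3V^4k_n$ tends to one uniformly on $[0,1]$, and equals $1+O(h\alpha(n)+1/h)$ on $[\tau_1,\tau_2]$.*

*Proof.* Put $v=hV$, $\omega=V'/(2V)$, $\kappa=2pV$ and $\delta_n=h\alpha(n)+1/h$. On $[\tau_1,\tau_2]$ consider the four equations for $a,b,\varphi,\psi$ in (2.3), with $P=F_n$ and with $K,c_\pm$ *defined* by (2.4). Let $dx=h\kappa\,dt$, and set

$$\zeta(t)=\int_{(\tau_1,t]}2v\,d(F_n-F),\qquad
Y=\Big(2va-\zeta-\tfrac12,\ 2vb+\zeta-\tfrac12,\ \frac\varphi{h\kappa}-1,\ \frac\psi{h\kappa}-1\Big).$$

Integration by parts gives $\zeta=O(h\alpha(n))$. Subtracting $\zeta$ removes the jumps at the design points, and the system becomes

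$$dY/dx=LY+R_n(x,Y).$$

Here $L$ is the linearization of (2.6) at the equilibrium, $R_n(x,0)=O(\delta_n)$, and $\partial_YR_n=O(|Y|+\delta_n)$ for small $Y$.

Near the equilibrium $(X,Z,G,E)$ are local coordinates. By (2.7), the characteristic polynomial of $L$ is $\lambda^4+2\lambda^2+16$, which has no imaginary roots. So $d/dx-L$ has an integrable fundamental solution $\Gamma$ on the line. The map

$$Y\mapsto\int\Gamma(x-x')R_n(x',Y(x'))\,dx',$$

with the integral taken over the image of $[\tau_1,\tau_2]$, is a contraction of a small ball in the supremum norm. It gives a solution with $Y=O(\delta_n)$.

Differentiating the first identity in (2.4) along this solution gives (2.5), that is, $K'=2(\psi c_+-\varphi c_-)$. Hence, if we define $\mu=c_-'+2\varphi c_-$, all six equations (2.3) hold. The first equation in (2.2) is an algebraic consequence of them, with $\gamma=v\Theta/K$ and $w=v\omega^2+c_-c_+/K$. It yields

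$$\mu=\frac{c_-c_+}{\Theta v}-\frac K\Theta(\omega'+\omega^2)=\mu^0\{1+O(\delta_n)\},\qquad\mu^0=64p^3v^4 .$$

In particular $\mu$ is continuous and positive.

We must still choose $\mu$ on $[0,\tau_1)$ so that the true left form at $\tau_1$ has the values just constructed. Rescale around $\tau_1$ as in the proof of Theorem 2. The required values of $(a,\varphi,c_-)$ tend to $(1/2,1,2)$. Take $\mu=\mu^0(1+\epsilon(x))$, where $\epsilon$ is continuous and supported in $[-1,0]$. Since $\mu^0$ satisfies (b), the values at $x=-1$ also tend to $(1/2,1,2)$, by (2.9).

Consequently the map from small $\epsilon$ to the values at $x=0$ converges uniformly to the corresponding map for

$$a'=1-2\varphi a,\qquad\varphi'=ac_--\varphi^2,\qquad c_-'=4(1+\epsilon)-2\varphi c_- ,$$

started at its equilibrium. In the linearized system, $\epsilon$ enters the equation for $c_-$, $c_-$ enters that for $\varphi$, and $\varphi$ enters that for $a$, each with a nonzero coefficient. Kalman's rank condition therefore holds. So the limiting map is a local diffeomorphism on a suitable three-dimensional space of functions $\epsilon$. By stability of the Brouwer degree, for large $n$ some $\epsilon_n\to0$ gives exactly the required values.

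The interval $(\tau_2,1]$ is treated in the same way. By uniqueness for (2.3), the left and right forms of the resulting $k_n$ coincide on $[\tau_1,\tau_2]$ with the constructed ones. The first identity in (2.4) completes the proof. $\square$

## 4. Extension to splines of higher order.

Now replace $f''$ in the penalty by $f^{(m)}$. Consider the uniform design on the line, and let $v_k$ be the diagonal of the Green's function of $(-1)^mD^mkD^m+I$. Denote by $v_0$ its constant value for $k\equiv1$. Near this case the answer to our question depends on the parity of $m$.

**Theorem 4** *Let $m\ge2$.*

(a) *If $m$ is even, there is $\epsilon>0$ such that any two measurable functions $k$ with $\sup|k-1|<\epsilon$ and the same diagonal coincide almost everywhere.*

(b) *If $m$ is odd, then for every $\epsilon>0$ there is a non-constant periodic $k\in C^1$ such that $\sup|k-1|<\epsilon$ and $v_k\equiv v_0$.*

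*Proof.* Put $u=kf^{(m)}$ and $Y=(f,\dots,f^{(m-1)},u,\dots,u^{(m-1)})$, with indices $0,\dots,2m-1$ taken modulo $2m$. The homogeneous equation is

$$Y_i'=\lambda_iY_{i+1},\qquad\lambda_{m-1}=\mu,\quad\lambda_{2m-1}=(-1)^{m+1},\quad\lambda_i=1\text{ otherwise}.$$

For $\mu=1$ its matrix has no imaginary eigenvalues. For $\mu$ uniformly close to one, its Green's matrix is thus given by a convergent Neumann series and decays exponentially. Let $\Pi(t)$ be the value of the Green's matrix at $(t+,t)$, which is the projection onto the solutions decaying at $+\infty$. It depends analytically on $\mu$ in the supremum norm, and

$$v=(-1)^m\Pi_{0,2m-1},\qquad\Pi_{ij}'=\lambda_i\Pi_{i+1,j}-\lambda_{j-1}\Pi_{i,j-1}.$$

Each differentiation lowers $j-i$ by one, and $\mu$ first appears in the $m$-th derivative. We find

$$v^{(m)}=L_0\mu+L_1,\qquad v^{(m+1)}=L_0\mu'+L_2\mu+L_3,\tag{4.1}$$

the second identity holding for $\mu\in C^1$. Here $L_0=(-1)^m\Pi_{m,2m-1}+\Pi_{0,m-1}$. The functions $L_0,L_1$ are fixed linear combinations of entries with $j-i=m-1$, and $L_2,L_3$ of entries with $j-i=m-2$.

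By the resolvent identity, the derivative of $\mu\mapsto v$ at $\mu=1$ is convolution with $u_0^2$, where $u_0$ is the $m$-th derivative of the unperturbed kernel. Its symbol is

$$S(\xi)=\frac1{2\pi}\int r(\eta)r(\eta-\xi)\,d\eta,\qquad r(\eta)=\frac{\eta^m}{1+\eta^{2m}} .$$

**Lemma 4** *The function $S$ is even and real-analytic, and $S(0)>0$. If $m\geq2$ is even, then $S>0$ and $\xi^mS(\xi)$ has a positive limit as $\xi\to\infty$. If $m\ge3$ is odd, then $\xi^{m+1}S(\xi)$ has a negative limit.*

Let $m$ be even. By (4.1), the map $\mu\mapsto\{1+(-1)^{m/2}D^m\}v$ is analytic from a neighbourhood of one in $L_\infty$ into $L_\infty$. Its derivative at one is a multiple of the identity plus convolution with an integrable function. The symbol of this derivative, $(1+\xi^m)S(\xi)$, is bounded away from zero. By Wiener's lemma the derivative is invertible, and the inverse function theorem proves (a).

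Let $m$ be odd. We work with even continuous functions $\mu$ of period $2\pi/\theta$, identified with a fixed Banach space by rescaling. Then $\Pi$ is a spectral projection of the monodromy matrix. It depends continuously on $\theta$, and analytically on $\mu$ with values in $C^1$. Reflection in $t$ gives $\Pi_{ij}(-t)=-(-1)^{i+j}\Pi_{ij}(t)$ for $i\ne j$. Hence $L_0$ is odd, while $L_2$, $L_3$ and $v$ are even. At $\mu=1$ the matrix $\Pi$ is circulant, so $L_0=0$.

For periodic functions, $v\equiv v_0$ is equivalent to

$$\{1+(-1)^{(m+1)/2}D^{m+1}\}(v-v_0)=0.\tag{4.2}$$

By (4.1), the linearization of (4.2) at $\mu=1$ is $(-1)^{(m+1)/2}L_2$ times the identity, plus a bounded operator from $C^0$ to $C^1$. Comparing symbols at high frequencies shows that, at $\mu=1$,

$$(-1)^{(m+1)/2}L_2=S_\infty:=\lim_{\xi\to\infty}\xi^{m+1}S(\xi)<0 .$$

So for $\mu$ near one we may divide by $L_2$ and write (4.2) as

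$$\mu+\beta[\mu]\,\mu'=R[\mu].\tag{4.3}$$

The maps $\beta$ and $R$ are analytic from $C^0$ to $C^1$. The function $\beta[\mu]$ is odd, $R[\mu]$ is even, $\beta[1]=0$ and $R[1]=1$.

The term $\beta\mu'$ loses a derivative, which we recover by integrating along characteristics. Let $\Phi_\tau$ be the flow of $\dot t=-\beta(t)$, and define

$$T[\mu](t)=\int_0^\infty e^{-\tau}R[\mu](\Phi_\tau t)\,d\tau .$$

For $\mu$ near one, $\sup|\beta'|\le1/2$ and hence $|\partial_t\Phi_\tau|\le e^{\tau/2}$. So $T=T[\mu]$ is even and continuously differentiable, with

$$\sup|T'|\le2\sup|R'|,\qquad T+\beta T'=R .$$

Thus $T$ is a continuous compact map of $(\theta,\mu)$, and its fixed points are $C^1$ solutions of (4.3). Moreover $T[\mu]-R[\mu]=O(\sup|\mu-1|^2)$. Therefore $T$ is differentiable at one, and the identity minus its derivative multiplies $\cos j\theta t$ by

$$S_\infty^{-1}\{1+(j\theta)^{m+1}\}S(j\theta),\qquad j=0,1,2,\dots\tag{4.4}$$

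We finish with Krasnosel'skii's bifurcation argument (see Deimling 1985). If none of the numbers (4.4) vanishes, the fixed point $\mu=1$ is isolated. Its Leray–Schauder index is then $(-1)^\nu$, where $\nu$ is the number of negative terms in (4.4).

By Lemma 4, $S$ has finitely many zeros and a last change of sign at some $\theta_*>0$. Choose $\theta_-<\theta_*<\theta_+$ close to $\theta_*$ so that no term of (4.4) vanishes at $\theta_\pm$. Between these two values only the term $j=1$ differs in sign, so the two indices differ. By homotopy invariance of the degree, every sufficiently small sphere about $\mu=1$ contains a fixed point for some $\theta\in[\theta_-,\theta_+]$.

This fixed point is not constant, because a constant $\mu$ has diagonal $\mu^{1/(2m)}v_0$. This proves (b). $\square$

**Remark 4.** Let $m\ge3$ be odd, assume (i) with $p=1$, and take $k$ from Theorem 4(b). Apply Lemma 2 to the translates of $k$. Both $k_n(t)=h^{-2m}k(ht)$ and $k_n(t)=h^{-2m}$ then give $W_n(t,t)/h\to v_0$, uniformly on compact subsets of $(0,1)$. Their local harmonic means differ, so the analogue of Theorem 2 fails for these orders.

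**Remark 5.** For even $m\ge4$ we have proved only the local statement of Theorem 4(a). We do not know whether Theorem 2 holds for these orders, or whether Theorem 1 holds for $m\ge3$.

## APPENDIX.

### 1. Derivation of the differential equations.

*Proof of Lemma 1.* Consider the two-dimensional space of solutions of

$$f''=\mu u,\qquad du'=-f\,dP,\qquad u(0)=u'(0-)=0 .$$

Integration by parts shows that each solution minimizes the left energy among the functions with the same $f(t)$ and $f'(t)$, and that its energy is $uf'-u'f$, evaluated at $t$. A solution with $f(t)=f'(t)=0$ has zero energy, so it is linear and vanishes. The solutions are thus parametrized by $(f(t),f'(t))$, and

$$-u'=A_0f-A_1f',\qquad u=-A_1f+A_2f' .$$

Differentiating these relations and comparing coefficients gives (2.1). The equations for $B$ follow by reflection.

For $t\le t_*$, linear functions show that $A_1=A_2=0$. For $t>t_*$, zero energy requires a linear function vanishing at a support point to the left of $t$. Hence $A_0,A_2>0$, and then $A_1>0$ by (2.1). The same reasoning applies to $B$.

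The measure $P$ cancels in the equation for $A+B$. This matrix is therefore Lipschitz, and it is positive definite. Let $e_0,e_1$ be the unit vectors, $N=e_0e_1^T$, and $z=QAe_1=(-\gamma,\eta)^T$. Then

$$(A+B)'=-N^T(A+B)-(A+B)N-\mu(Ae_1e_1^TA-Be_1e_1^TB).$$

Since $QBe_1=e_1-z$, it follows that

$$Q'=NQ+QN^T+\mu(ze_1^T+e_1z^T-e_1e_1^T).$$

The entries of this identity are $v'=2Q_{01}$ and (2.2). Finally,

$$\gamma=(A_1B_2+A_2B_1)/\det(A+B),$$

which gives the sign of $\gamma$. For $t\ge t^*$ we have $B=0$ and $z=e_1$. $\square$

*Verification of (2.7).* Put $q=K/\Theta=2/(XZ)$. By (2.6),

$$(\log\varphi)'=aq-\varphi,\qquad(\log\psi)'=\psi-bq,\qquad(\log K)'=2(\psi-\varphi).$$

Hence $(\log X)'=qE$, which is the first equation.

Next, with $\tau=\frac12\log(\psi/\varphi)$ we have $Z=2K^{-1/2}\cosh\tau$ and $G=2K^{-1/2}\sinh\tau$. The relation $a+b=2-\Theta/q$ gives $\tau'=\Theta-q$. Therefore

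$$Z'=G(\Theta-q)-(\psi-\varphi)Z=-qG,\qquad G'=Z(\Theta-q)-(\psi-\varphi)G=2X-2/X .$$

Finally,

$$\Big(\frac{\psi^2-\varphi^2}K\Big)'=\frac{2\Theta\varphi\psi}K-\frac{2(a\varphi^2+b\psi^2)}\Theta ,$$

so that

$$E'=1-\frac{\varphi\psi}\Theta\Big(a+b+\frac{\Theta^2}K\Big)=1-\frac XZ .$$

### 2. Proof of the remaining lemmas.

*Proof of Lemma 2.* Write $\|\cdot\|_n$ for the $n$-th norm, and fix a compact interval $U$. We have

$$\int_U|f^{(m)}|\le\Big(\int_U\mu_n\Big)^{1/2}\|f\|_n .$$

For large $n$, the $L_2(P_n)$ norm on $U$ uniformly controls polynomials of degree less than $m$. Taylor's formula therefore gives $\sup_U(|f|+|f'|)\le C\|f\|_n$.

Let $x_n\to x_0$, and let $f_n$ be the kernel with one argument fixed at $x_n$. Since $\|f_n\|_n^2=f_n(x_n)$, the norms $\|f_n\|_n$ are bounded. The function $u_n=f_n^{(m)}/\mu_n$ satisfies

$$(-1)^mu_n^{(m)}=\delta_{x_n}-f_nP_n .$$

So on $U$ it is a polynomial of degree less than $m$ plus a function of bounded Lipschitz norm. The polynomial is bounded too, because $\int u_n^2\mu_n\le C$ and $\mu_ndx\to\mu\,dx$.

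Along a subsequence, $f_n$ and $u_n$ converge locally uniformly to functions $f$ and $u$. These satisfy

$$f^{(m)}=\mu u,\qquad(-1)^mu^{(m)}+f=\delta_{x_0},\qquad\int(f^2+\mu u^2)<\infty .$$

Thus $f\in W_2^m(\mathbb R)$, and $f$ is the Green's function. As the limit is unique, the lemma follows. $\square$

*Proof of Lemma 3.* All bounds below hold on a given compact set for sufficiently large $n$. We omit the index $n$ when no confusion can arise.

*Step 1. Lower bounds for $\varphi$ and $\psi$.* By (2.4), $0\le a\le3$. Integrating the equation for $a$ gives

$$2\int_{x-10}^x\varphi a\ge P_n(x-10,x]-3\ge6 .$$

So $\varphi\ge1/10$ at some point of $[x-10,x]$. By (2.3), $(1/\varphi)'\le1$. Hence $\varphi(x)\ge1/20$, and by symmetry $\psi(x)\ge1/20$.

*Step 2. The singular set.* Put $\rho_n=\sqrt{v_n/K_n}$. By (2.5) and (2.4),

$$\rho_n'=(\varphi-\psi)\rho_n,\qquad\Theta\rho_n\le1 .$$

Thus $|\rho_n'|\le1$ and $\rho_n\le10$. Pass to a subsequence along which $\rho_n\to\rho$ locally uniformly, and let $\Sigma=\{\rho=0\}$.

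We claim that if $x\in\Sigma$, then $\int_{x-\ell}^{x+\ell}\mu_n\to\infty$ for every $\ell>0$. Suppose that this integral is at most $M$ along a subsequence. Recall that $1/c_-(x)$ is the least left energy of a function with $f(x)=0$ and $f'(x)=1$. By the Cauchy–Schwarz inequality, either the penalty of such a function is at least $1/(4M)$, or $f'\ge1/2$ on $[x-\ell,x]$. In the latter case $\int f^2dP_n\ge\ell^3/12-o(1)$. So $c_-(x)$ is bounded, and likewise $c_+(x)$. This contradicts $\rho(x)=0$.

Next suppose that $\Sigma$ contains points $x_1<x_2<x_3$ with $x_3-x_1\le1$. Take disjoint intervals $U_j=[x_j-\ell,x_j+\ell]$. Let $\pi_j$ be the probability density on $U_j$ proportional to $\mu_n$, and let $\bar x_j$ be its mean. Write the hat function of height one with nodes $\bar x_1,\bar x_2,\bar x_3$ as $\sum d_j(x-\bar x_j)_+$, and put

$$f(x)=\sum_jd_j\int(x-s)_+\pi_j(s)\,ds .$$

This function equals the hat function outside the $U_j$, and differs from it by $O(\ell)$ inside them. Its penalty is $\sum d_j^2/\int_{U_j}\mu_n$, which tends to zero. Therefore

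$$2=\lim\frac1{v_n(x_2)}\le\limsup\frac{\|f\|_n^2}{f(x_2)^2}\le\frac13+O(\ell),$$

which is false for small $\ell$. So $\Sigma$ is locally finite.

*Step 3. Passage to the limit.* On a compact interval disjoint from $\Sigma$, the functions $a,b,\varphi,\psi,c_\pm$ are bounded, and $K$ is bounded away from zero. By (2.3), $\varphi$ and $\psi$ are uniformly Lipschitz. So are $a$ minus the distribution function of $P_n$, $b$ plus this function, and $c_-$ minus the primitive of $\mu_n$.

By the theorems of Arzelà–Ascoli and Helly, we can pass to a subsequence along which, outside $\Sigma$, the functions $a,b,\varphi,\psi,K$ converge locally uniformly and $c_-$ converges pointwise. Then $\omega_n=\varphi-\Theta c_-/K$ converges pointwise and locally boundedly. Its integrals over intervals are increments of $\frac12\log v_n$, and so tend to zero.

Hence in the limit $c_-=K\varphi/\Theta$ almost everywhere. The limit of $c_-$ is locally the sum of a monotone and a Lipschitz function, while $K\varphi/\Theta$ is continuous. So the equality holds everywhere outside $\Sigma$, and also $c_+=K\psi/\Theta$. Passing to the limit in the integrated forms of (2.3) and (2.5), and in (2.4), gives (2.6). Moreover $K=1/(2\rho^2)$ tends to infinity at $\Sigma$.

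*Step 4. Crossing the singular set.* Outside $\Sigma$,

$$A_0-B_0=a-b+\varphi^2/c_--\psi^2/c_+\to2E .$$

On the other hand, by Lemma 1,

$$d(A_0-B_0)=2\,dP_n-\mu_n(A_1^2+B_1^2)\,dx\le2\,dP_n$$

everywhere. Consequently $E(x_2)-E(x_1)\le x_2-x_1$ for all $x_1<x_2$ outside $\Sigma$, even if they are separated by points of $\Sigma$. All the hypotheses of Proposition 1 are verified. $\square$

*Proof of Lemma 4.* The function $S$ is the Fourier transform of the even, non-negative, exponentially decaying function $u_0^2$. This gives the first assertions. By the symmetry $\eta\mapsto\xi-\eta$,

$$\pi S(\xi)=\int_{-\infty}^{\xi/2}r(\eta)r(\eta-\xi)\,d\eta .$$

For even $m$ the integrand is non-negative, and dominated convergence gives $\pi\xi^mS(\xi)\to\int r>0$.

For odd $m\ge3$, the range $\eta<-\xi/2$ contributes $O(\xi^{1-2m})=o(\xi^{-m-1})$. Pairing $\eta$ with $-\eta$ in the remaining range gives

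$$-\int_0^{\xi/2}r(\eta)\{r(\xi-\eta)-r(\xi+\eta)\}\,d\eta .$$

The expression in braces, multiplied by $\xi^{m+1}$, tends to $2m\eta$ and is at most $C\eta$ in absolute value. Since $\eta r(\eta)$ is integrable,

$$\xi^{m+1}S(\xi)\to-\frac{2m}\pi\int_0^\infty\eta\,r(\eta)\,d\eta<0 .\qquad\square$$
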